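# Exploiting Arbitrary Structure in Multi-Agent Linear Contextual Bandits Costs a Factor min{K, d}

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that face different linear contextual bandits can often learn faster together, but existing algorithms typically exploit one prescribed relation among the parameters. We ask for a protocol that exploits whichever structure is present. Formally, $M$ agents with arbitrary parameters must compete with the best single-agent *learning algorithm* in an arbitrary class $\mathcal A$. For stationary decision sets with at most $K$ actions in $\mathbb R^d$ and Gaussian noise, we show that the optimal competitive ratio is $\tilde\Theta(\min\{K,d\})$. Our protocol attains this ratio with an additive term of order $\mathrm{poly}(d)M^{3/4}\sqrt T\log^{1/4}|\mathcal A|$, plus a burn-in cost. Its main tool is a policy with $\sqrt T$ regret whose data can simulate every algorithm with $\sqrt T$ regret. We also show that no comparable guarantee exists for adversarial decision sets.

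## 1 Introduction

Heterogeneous agents may be related in many ways. Their parameters may be close, clustered, of low rank, or drawn from a common prior. Do et al. [2023] analyze the first case with the algorithm H-LinUCB. They also set a wider goal: a system should protect each user and should discover by itself any structure that speeds up learning.

This goal has a natural benchmark. Knowing the structure amounts to knowing which learning algorithm an agent should run, for example the Bayes-optimal algorithm for the population. So we fix a very large class of algorithms and ask the group to do nearly as well as the best one. There are three obstacles.

- **The competitors learn.** Their actions depend on feedback that only they would have collected. Importance weighting of whole trajectories can have variance exponential in $T$.
- **Exploration is charged.** An agent that explores uniformly loses order $T$, while the benchmark is typically $\sqrt T$ or less.
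- **Play is simultaneous.** There are no earlier tasks on which to train, and there is no simulator.

**Motivating application.** A recommendation platform has an exponentially large menu of personalization methods, indexed by embeddings, priors and exploration rules. Can it do almost as well as the method best suited to its users, while serving those same users?

**Contributions.** Let $r=\min\{K,d\}$.

- First, we construct a policy with regret $\tilde{\mathcal O}(\mathrm{poly}(d)\sqrt T)$ whose data can simulate every low-regret algorithm, with slowdown $\tilde{\mathcal O}(r)$ (Lemma 4.1).
- Second, we give a protocol, SCOUT, that is $\tilde{\mathcal O}(r)$-competitive with every algorithm in a countable class (Theorems 4.1 and 4.2). No relation among the parameters and no stability of the algorithms is assumed. The number of agents needed depends only polylogarithmically on $T$.
- Third, we prove that a ratio $\Omega(r/(\log(Mr)\log^3 r))$ is unavoidable (Theorem 4.3). A polynomial improvement over $r$ therefore needs $\exp(r^{\Omega(1)})$ agents.
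- Finally, we show that stationarity cannot be dropped, even when $d=K=|\mathcal A|=2$ (Theorem 4.4).

## 2 Related work

Most work on heterogeneous bandits fixes the type of structure. Examples are bounded dissimilarity [Wang et al., 2021, Do et al., 2023], clusters [Gentile et al., 2014] and a shared representation [Hu et al., 2021]. Sessa et al. [2023] adapt to an unknown level of dissimilarity. Kveton et al. [2021] and Simchowitz et al. [2021] learn a prior over successive tasks and compete with Thompson sampling and related rules.

Our benchmark is a bandit version of the compound decision problem of Robbins [1951]. In supervised learning, a class of learners can be evaluated on the same data, and order $\log|\mathcal A|$ tasks suffice to select one [Baxter, 2000]. For bandits, Hsu et al. [2019] select an algorithm using a simulator of instances, and Sharma and Suggala [2025] use offline data. Corralling [Agarwal et al., 2017] works online, but it needs stable base algorithms and its regret is polynomial in $|\mathcal A|$. We know of no earlier result that determines the ratio achievable online with logarithmic dependence on $|\mathcal A|$.

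Several ingredients are borrowed. Replay by rejection sampling is due to Li et al. [2011]. The ordering of Gaussian linear experiments by their design matrices is classical [Hansen and Torgersen, 1974], and noise splitting is standard in selective inference [Rasines and Young, 2023]. Our guard follows the trade-off between a favored action and worst-case regret studied by Lattimore [2015]. Our lower bound hides a parity, in the spirit of moment-matching constructions for latent models [Kwon et al., 2023].

## 3 Preliminaries

**Multi-Agent Linear Contextual Bandits.** In round $t\in[T]$, where $T\ge2$, each agent $m\in[M]$ sees a decision set $\mathcal D_{m,t}$. It plays $x_{m,t}\in\mathcal D_{m,t}$ and observes $y_{m,t}=\langle x_{m,t},\theta_m\rangle+\eta_{m,t}$. Agents may communicate through a server between rounds.

**Assumption 3.1.**

1. **Boundedness:** $\|\theta_m\|_2\le1$. Decision sets are nonempty compact subsets of the unit ball with at most $K$ elements, where $K\le\infty$ is known.
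2. **Stationarity:** the sets $\mathcal D_{m,t}$ are independent, with an unknown law $\nu_m$ that does not depend on $t$.
3. **Gaussian noise:** the $\eta_{m,t}$ are independent $\mathcal N(0,1)$ variables, independent of the sets.

We call $(\theta_m,\nu_m)$ the *environment* of agent $m$. Fixed decision sets are a special case, and no covariance condition is imposed.

**Regret.** Write $\mathrm{gap}_\theta(x,\mathcal D)=\max_{x'\in\mathcal D}\langle x'-x,\theta\rangle$. The group regret is
$$\mathcal R(M,T)=\sum_{m,t}\mathrm{gap}_{\theta_m}(x_{m,t},\mathcal D_{m,t}).$$

**Definition 3.1.** *(Benchmark) An algorithm $A$ maps an agent's index, its own history and its current decision set to a distribution over that set. Let $R_A(n)$ be the expected group regret in $n$ rounds when every agent runs $A$ alone. A class is a countable set $\mathcal A$ of algorithms with lengths $\ell(A)\ge1$ such that $\sum_A e^{-\ell(A)}\le1$.*

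A finite class can use $\ell(A)=\max\{1,\ln|\mathcal A|\}$. The class of all computable algorithms can use the lengths of prefix-free programs.

**Notation.** We write $\|x\|_V^2=x^\top Vx$. The symbol $\tilde{\mathcal O}$ hides powers of $\log(dMT)$ only. All selections are taken to be measurable. Set
$$\zeta=(dMT)^{-3},\quad \Lambda=\ln(1/\zeta),\quad \lambda=\zeta^2,\quad \beta=5\sqrt{d\Lambda},\quad \kappa=\min\{4K,\lceil4000d\Lambda^2\rceil\}.$$
Thus $\kappa=\tilde{\mathcal O}(r)$. We speak of *finite mode* if $\kappa=4K$, and of *general mode* otherwise.

## 4 Main Results

We describe the protocol and its guarantees in Section 4.1, and the lower bounds in Section 4.2. All proofs are in the Appendix.

### 4.1 The SCOUT Algorithm

In each epoch a few random agents become *scouts*. The server simulates the whole class on their data and selects the algorithm that the other agents will use in the next epoch.

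**Algorithm 1** SCOUT

```
Input: class with lengths ℓ, parameters δ ∈ (0,1] and L ∈ [1,M]
for j = 0, 1, 2, ... (stop after round T) do
   n = n_j = 2^j ⌈Λ⌉,  N = κn,  b as in Lemma 4.2; the epoch has 2N rounds
   Each agent becomes a scout independently with probability p = √(L/M)
   Each agent computes a filter from its first N decision sets
   Scouts run a design phase and a replay phase, N rounds each
   The others run the guarded A_{j-1} on the sets in their previous filter,
      restarting it every n_{j-1} steps; on other sets, and if j = 0,
      they play arbitrarily
   For each A and each scout, the server simulates the guarded A for n steps;
      the score is the total simulated reward, or −∞ on failure
   A_j = a maximizer of (sum of scores) − 2b·ℓ(A)
end for
```

We now define the components for one agent with environment $(\theta,\nu)$.

**Filter.** In finite mode, the filter $\mathcal G$ contains all decision sets. In general mode, start from $U=\lambda I$ and go through the $N$ sets in order. Call $\mathcal D$ *novel* if
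$$\max_{x\in\mathcal D}\|x\|^2_{U^{-1}}>\tau:=1/(8\Lambda).$$
In that case add $xx^\top$ to $U$, where $x$ is the maximizer. Let $\mathcal G$ be the collection of sets that are not novel for the final $U$. The filter does not depend on the agent's actions. Put $\nu'=\nu(\cdot\mid\mathcal G)$, with $\nu'=\nu$ if $\nu(\mathcal G)=0$.

**Design phase.** The scout splits each reward as $y_t^\pm=y_t\pm g_t$, with a fresh $g_t\sim\mathcal N(0,1)$. The two copies have independent $\mathcal N(0,2)$ noises, and only $y_t^+$ influences its actions. Let
$$V_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}x_sy_s^+,\qquad \Theta_t=\bigcap_{s\le t}\{\theta':\|\theta'-\hat\theta_s\|_{V_s}\le\beta\}.$$
With $\gamma=8b$, call $x\in\mathcal D$ a *candidate* at time $t$ if
$$\min_{\theta'\in\Theta_t}\mathrm{gap}_{\theta'}(x,\mathcal D)\le\gamma\|x\|^2_{V_t^{-1}}. \tag{1}$$
If $\Theta_t$ is empty, every action is a candidate. On a novel set the scout plays the action added to $U$. Otherwise it plays the candidate with the largest $\|x\|_{V_t^{-1}}$.

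Rule (1) keeps exploring actions that are already known to be bad. This is deliberate, because a competitor may play such actions to gain information.

**Replay phase.** Freeze $V=V_{N+1}$ and the candidate rule of time $N+1$. In general mode, play any candidate. In finite mode, place the actions in $K$ slots in a fixed order and draw a uniform slot. Play its action if that is a candidate, and any candidate otherwise.

**Simulation.** Give each algorithm its own copy of the *tape*
$$z=\tfrac12\sum_{t\le N}x_ty_t^-+\sqrt{\lambda/2}\;g_0,\qquad W=V/2,$$
where $g_0\sim\mathcal N(0,I)$ is drawn once. Show the algorithm the replay sets in order. In finite mode, keep a round if the algorithm requests the action in the drawn slot. In general mode, keep a round if its set lies in $\mathcal G$. Discarded rounds leave the algorithm's history unchanged.

In finite mode, a kept request for a candidate receives the real reward. Every other kept request $x$ is answered from the tape, using a fresh $g\sim\mathcal N(0,1)$:
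$$y=x^\top W^{-1}z+\sqrt{1-\|x\|^2_{W^{-1}}}\;g,\qquad z\leftarrow z-xy,\qquad W\leftarrow W-xx^\top. \tag{2}$$
The simulation ends after $n$ kept rounds. It *fails* if too few rounds are kept, or if a request would bring the sum of $\|x\|^2_{V^{-1}}$ over tape requests to $1/2$ or more.

**Lemma 4.1.** *(Universal simulation) Let $n\ge\Lambda$, $N=\kappa n\le T$ and $b\ge1$.*

1. *The scout's expected regret is $\tilde{\mathcal O}(db+dN/b)$.*
2. *With probability at least $1-\zeta$, we have $\nu(\mathcal G)\ge1-1/(2n)$.*
3. *Each algorithm can be assigned an ideal run which, given $\mathcal G$, has exactly the law of an $n$-round run in $(\theta,\nu')$. On one event of probability at least $1-\zeta$, every simulation that does not fail equals its ideal run.*
4. *For each algorithm, the probability that its ideal run has regret at most $b$ and its simulation fails is at most $6\zeta$.*

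The idea is that a non-candidate uses up tape in proportion to its gap. An algorithm therefore cannot exhaust the tape without incurring regret.

**Guard.** An arbitrary algorithm may have regret far above $b$, so we modify it. Let $\Gamma=Cd\Lambda$ for a large absolute constant $C$, and let $a=\Gamma\sqrt n/\delta$. The guarded algorithm $\bar A$ first runs OFUL [Abbasi-Yadkori et al., 2011] for $\lceil\delta^2n\rceil$ rounds and records its average reward $\hat v$. It then starts $A$. If the first $s$ rewards of $A$ ever sum to less than $s\hat v-4a$, it switches to a fresh copy of OFUL.

**Lemma 4.2.** *Let $n\le T$ and $b=10\Gamma\sqrt n/\delta$. In any environment, the $n$-round regret of $\bar A$ is at most $b$ with probability at least $1-4\zeta$. Its expectation is at most twice that of $A$, plus $\Gamma(\delta\sqrt n+1)+8n\zeta$.*

These two lemmas give the oracle inequality.

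**Theorem 4.1.** *Under Assumption 3.1, for every $A\in\mathcal A$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R(M,T)\le32\kappa\sum_{j:\,n_j\le T/\kappa}R_A(n_j)+\tilde{\mathcal O}\!\left(d^2\Big[\delta M\sqrt T+\frac{L+\ell(A)}{\delta\sqrt L}\sqrt{MT}+M\Big]\right).$$
*Moreover, each agent has expected regret $\tilde{\mathcal O}(d^2\sqrt T/\delta)$.*

There are at most $\log_2T$ terms in the sum, and $R_A$ is nondecreasing. Choosing $\delta=(L/M)^{1/4}$ therefore gives our main upper bound.

**Theorem 4.2.** *Under Assumption 3.1, let $\mathcal A$ be finite with $L=\max\{1,\ln|\mathcal A|\}\le M$. Then*
$$\mathbb E\,\mathcal R(M,T)\le\tilde{\mathcal O}\big(\min\{K,d\}\big)\cdot\min_{A\in\mathcal A}R_A(T)+\tilde{\mathcal O}\big(d^2L^{1/4}M^{3/4}\sqrt T+d^2M\big).$$
*For a countable class, the choice $L=1$ gives this bound against every $A$ at once, with $\ell(A)$ in place of $L^{1/4}$.*

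Apart from the burn-in term, the excess per agent is below $\alpha\sqrt T$ once $M\ge\tilde{\mathcal O}(d^8L/\alpha^4)$. With a constant number of actions per round, the ratio is $\mathcal O(\log T)$ in every dimension.

**Remark 4.1.** (Unknown priors) Suppose the environments are drawn from an unknown member of a finite family of priors. Let $\mathcal A$ contain a Bayes-optimal algorithm, or one arbitrarily close to optimal, for each prior. Taking expectations in Theorem 4.2 shows that SCOUT is $\tilde{\mathcal O}(r)$-competitive with the optimal Bayes regret under the true prior.

**Remark 4.2.** (Typical rates) If $R_A(n)\le M(c\sqrt n+\varepsilon n)$ for all $n$, the first term of Theorem 4.1 is $\mathcal O(cM\sqrt{\kappa T}+\varepsilon MT)$. Square-root terms lose only a factor $\sqrt\kappa$, and approximation errors lose only a constant.

### 4.2 Lower bound

The next result shows that the factor $r$ is inherent in the problem.

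**Theorem 4.3.** *There are absolute constants $c,C>0$ such that the following holds whenever $r\ge2$, $r\ge C\log(Mr)\log r$ and $T\ge r^2$. There is a class with $\ln|\mathcal A|\le C\log(Mr)\log r$ such that every protocol has an instance, satisfying Assumption 3.1 with one fixed decision set, on which*
$$\mathbb E\,\mathcal R(M,T)\ge cM\sqrt{rT/\log r},\qquad \min_{A\in\mathcal A}R_A(T)\le CM\log(Mr)\log^{5/2}(r)\sqrt{T/r}.$$

Fix constants $q,c'>0$ and consider an additive term $(d\log(|\mathcal A|MT))^q(M^{1-c'}\sqrt T+M)$. When $M=T$ is a large enough power of $d$, this term is negligible in Theorem 4.3. Any guarantee with such an additive term thus has ratio $\tilde\Omega(r)$, which matches Theorem 4.2.

Do et al. [2023] allow adversarial decision sets. In that model the goal is out of reach, because an agent cannot know whether information bought now will be useful later.

**Theorem 4.4.** *Let $T$ be even and $10\le\rho\le\sqrt T/3$. With $d=K=2$, there is a class of two algorithms such that every protocol has an instance, with deterministic time-varying decision sets, on which one of the following holds:*

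1. *$\min_AR_A(T)=0$ and $\mathbb E\,\mathcal R(M,T)\ge M\sqrt T/(4\rho)$;*
2. *$\min_AR_A(T)\le13M\sqrt T\ln(\rho)/\rho$ and $\mathbb E\,\mathcal R(M,T)\ge M\sqrt T/8$.*

In particular, when $M=T$, any polylogarithmic ratio forces an additive term $\tilde\Omega(M\sqrt T)$.

## 5 Conclusions

With stationary decision sets, one protocol can exploit any structure that a short algorithm can exploit, and the optimal price is a factor $\tilde\Theta(\min\{K,d\})$. With adversarial decision sets this is impossible.

The ratio is tight, but we do not claim that the additive term is. In particular, Theorem 4.2 does not recover the $\sqrt{MT}$ rate of specialized methods for identical agents. The protocol also relies on Gaussian noise and enumerates the class. Lowering the exponent $3/4$ and finding efficient versions for natural classes are left open.

## A Proof of Upper Bound

### A.1 Proof of Lemma 4.1

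**Candidates.** We have $\ln(1+T/\lambda)\le3\Lambda$. By Lemma C.1(a), the event $\mathcal E=\{\theta\in\Theta_{N+1}\}$ has probability at least $1-\zeta$.

Let $\omega_t(\mathcal D)$ be the largest value of $\min\{1,\|x\|^2_{V_t^{-1}}\}$ over the candidates at time $t$, and put $\omega=\omega_{N+1}$. On $\mathcal E$, the candidate sets shrink with $t$, so $\omega\le\omega_t$. They also contain every optimal action $x^\star$.

Let $x$ be a candidate, with minimizer $\theta'$ in (1). On $\mathcal E$ we have $\|\theta-\theta'\|_{V_t}\le2\beta$. If $\omega_t<1$, then
$$\mathrm{gap}_\theta(x,\mathcal D)\le\langle x^\star-x,\theta'\rangle+4\beta\sqrt{\omega_t}\le2\gamma\,\omega_t(\mathcal D)+4\beta^2/\gamma. \tag{3}$$
The final bound also holds if $\omega_t=1$, because gaps are at most $2$. For a non-candidate at time $N+1$, on $\mathcal E$, rule (1) gives
$$\|x\|^2_{V^{-1}}\le\mathrm{gap}_\theta(x,\mathcal D)/\gamma. \tag{4}$$

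**Widths and the filter.** Apply Lemma C.1(b) to $U$. There are at most $6d\Lambda/\tau=48d\Lambda^2$ novel rounds. In all other rounds the scout plays the widest candidate, so the same lemma gives $\sum_{t\le N}\omega_t(\mathcal D_t)\le54d\Lambda^2$.

The collection of novel sets also shrinks with time. Apply Lemma C.2 to the novelty indicators and to $\omega_t(\mathcal D_t)$. Each of the bounds
$$N\,\nu(\mathcal G^c)\le110d\Lambda^2,\qquad N\,\mathbb E_{\mathcal D\sim\nu}\,\omega(\mathcal D)\le110d\Lambda^2\ \ (\text{on }\mathcal E) \tag{5}$$
fails with probability at most $\zeta$. In general mode $110d\Lambda^2/N\le1/(32n)$, which proves part 2. In finite mode part 2 is trivial.

**Regret.** Suppose $\mathcal E$ and (5) hold. The novel rounds cost $\mathcal O(d\Lambda^2)$. By (3), the remaining design rounds cost $\mathcal O(\gamma d\Lambda^2+N\beta^2/\gamma)$. By (3) and (5), the replay rounds obey the same bound in conditional expectation. The exceptional event contributes $\mathcal O(N\zeta)$. This proves part 1.

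**Exactness.** The noises of the $y_t^-$ are independent of the decision sets, of the $y_t^+$, of all the scout's actions and of the replay phase. Condition on all of the latter. Then
$$z\sim\mathcal N(W\theta-\lambda\theta/2,\;W).$$
Since $W\succcurlyeq\lambda I/2$, the KL divergence of this law from $\mathcal N(W\theta,W)$ is at most $\lambda/4$. By Pinsker's inequality we can couple $z$ with $\tilde z\sim\mathcal N(W\theta,W)$ so that $\mathbb P(z\ne\tilde z)\le\zeta$.

Define the ideal run by simulating with $\tilde z$. If that simulation fails, complete it with fresh rewards and, when the replay rounds run out, fresh sets from $\nu'$. By Lemma C.3, the ideal run has the same law as if every tape request received a fresh $\mathcal N(\langle x,\theta\rangle,1)$ reward.

In general mode, the kept sets are independent draws from $\nu'$. In finite mode, a round is kept with probability exactly $1/K$, whatever the history, the set and the request. Keeping therefore biases none of them, and a kept candidate receives a real reward with fresh noise. So the ideal run has the stated law. The event $\{z=\tilde z\}$ is common to all algorithms, which proves part 3.

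**Failure.** Suppose that $\mathcal E$ and (5) hold and that $z=\tilde z$. This excludes probability at most $4\zeta$. The conditional probabilities of keeping the replay rounds sum to at least $4n$. By Lemma C.2, at least $2n-\Lambda\ge n$ rounds are kept, except with probability $\zeta$.

Suppose the ideal run has regret at most $b$. By (4), its non-candidate requests contribute at most $b/\gamma=1/8$ to the sum of $\|x\|^2_{V^{-1}}$. In finite mode there are no other tape requests.

In general mode $V\succcurlyeq U$, so $\|x\|^2_{V^{-1}}\le\tau$ for every action of every set in $\mathcal G$. Also $\mathbb E_{\nu'}\omega\le1/(16n)$ by (5). Apply Lemma C.2 to $\omega/\tau$ on the $n$ kept sets. Except with probability $\zeta$, the candidate requests contribute at most
$$2n\,\mathbb E_{\nu'}\omega+\tau\Lambda\le1/4.$$
The total is at most $3/8<1/2$, which proves part 4. □

### A.2 Proof of Lemma 4.2

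Let $v(\mathcal D)=\max_{x\in\mathcal D}\langle x,\theta\rangle$, and let $v$ be its mean. The reward over $s$ consecutive rounds equals
$$sv-Z_s+\xi_s. \tag{6}$$
Here $Z_s\ge0$ is the regret in those rounds, and $\xi_s$ is a sum of $s$ independent terms $v(\mathcal D)-v+\eta$. Thus $\xi_s$ is centered and sub-Gaussian with variance proxy $2s$.

For $C$ large, each of the following four events has probability at least $1-\zeta$.

- For the initial segment, and for the segment on which $A$ runs, $|\xi_s|\le\Gamma\sqrt s$ for all $s\le n$.
- For each of the two copies of OFUL, the regret after $s$ rounds is at most $\Gamma\sqrt s$ for all $s\le n$ (Lemma C.1(c)).

Assume all four. Then $|\hat v-v|\le2\Gamma/(\delta\sqrt n)$. So the shortfall of $A$, namely $s\hat v$ minus its reward, is within $3a$ of its regret $Z_s$.

Before a switch we therefore have $Z_s\le7a$, and at a switch $a<Z_s\le7a+2$. Each copy of OFUL costs at most $a$, so the total regret is at most $9a+2\le b$.

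The first copy of OFUL costs at most $\Gamma(\delta\sqrt n+1)$. The second, if it is used, costs less than $A$ has already lost. The exceptional event adds at most $2n\cdot4\zeta$ to the expectation. □

### A.3 Proof of Theorem 4.1

If $\ell(A)>MT$, the claimed bound exceeds the trivial bound $2MT$. We may therefore discard such algorithms, keeping one if necessary, and assume that the class is finite.

Epoch $0$ costs each agent at most $4\kappa n_0=\tilde{\mathcal O}(d)$, and we are done if it is the only epoch. Otherwise every epoch that starts has $N\le T$.

**Selection.** Fix a completed epoch $j$ and condition on all its filters. For $B\in\mathcal A$, use (6) to write the reward of the ideal run of $\bar B$ at agent $m$ as
$$nv_m-Z_{B,m}+\xi_{B,m}.$$
Let $I_m$ indicate that $m$ is a scout. For non-scouts take independent dummy runs. Different agents are independent, and the law of each run does not depend on $I_m$. Put
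$$\phi_m(B)=\mathbb E\min\{Z_{B,m},b\},\qquad \phi(B)=\sum_m\phi_m(B),\qquad \mu=1/(2b).$$
For $u\in[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Since $4\mu^2n\le1$,
$$\mathbb E\,e^{\mu(\xi_{B,m}-Z_{B,m})}\le\tfrac12\mathbb E\,e^{2\mu\xi_{B,m}}+\tfrac12\mathbb E\,e^{-2\mu Z_{B,m}}\le1+4\mu^2n-\tfrac\mu2\phi_m(B).$$
It follows that the random variable
$$Q=\sum_B\exp\Big(-\ell(B)+\mu\sum_mI_m(\xi_{B,m}-Z_{B,m})+\tfrac{p\mu}2\phi(B)-4p\mu^2nM\Big)$$
has mean at most $1$.

Let $F$ be the event that, at some scout, the event in Lemma 4.1(3) fails or the simulation of the comparator $\bar A$ fails. By Lemmas 4.1 and 4.2, its unconditional probability is at most $11M\zeta$.

Off $F$, every score is at most the corresponding ideal reward, with equality for $A$. Hence the penalized ideal reward of $A_j$ is at least that of $A$. Keep only the term $B=A_j$ in $Q$ and use $\ln Q\le Q$. Off $F$, this gives
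$$\tfrac{p\mu}2\phi(A_j)\le Q+4p\mu^2nM+\ell(A)+\mu\sum_mI_mZ_{A,m}+\mu\Big|\sum_mI_m\xi_{A,m}\Big|.$$
All terms on the right are nonnegative. The last has mean at most $\mu\sqrt{2npM}\le\frac12+p\mu^2nM$. On $F$ we use $\phi(A_j)\le2nM$. Taking expectations, also over the filters,
$$\mathbb E\,\phi(A_j)\le2\sum_m\mathbb E Z_{A,m}+\frac{5nM}b+\frac{10\,b\,\ell(A)}p+22nM^2\zeta. \tag{7}$$

**Removing the filter.** A run in $(\theta,\nu')$ is a run in $(\theta,\nu)$ conditioned on all $n$ sets lying in $\mathcal G$. When Lemma 4.1(2) holds, this event has probability at least $1/2$. Regret is nonnegative, so the conditioning at most doubles its mean. Lemma 4.2 now gives
$$\sum_m\mathbb EZ_{A,m}\le4R_A(n)+M\Gamma(\delta\sqrt n+1)+\mathcal O(nM\zeta). \tag{8}$$

**Deployment.** Epoch $j+1$ has at most $4\kappa n$ rounds, so a non-scout starts at most $4\kappa$ runs of $\bar A_j$. Given the past, each is a possibly truncated run in $(\theta_m,\nu'_m)$. By Lemma 4.2, its expected regret is at most $\phi_m(A_j)+8n\zeta$. By Lemma 4.1(2), sets outside the filter cost the agent $\mathcal O(\kappa)$ in expectation.

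Combine (7) and (8), and use $\kappa\sqrt n\le\sqrt{\kappa T}=\tilde{\mathcal O}(\sqrt{dT})$. The non-scouts' expected regret in epoch $j+1$ is at most
$$32\kappa R_A(n_j)+\tilde{\mathcal O}\Big(d^{3/2}\delta M\sqrt T+\frac{d^{3/2}\ell(A)\sqrt T}{\delta p}+d^2M\Big).$$
By Lemma 4.1(1), each scout has expected regret $\tilde{\mathcal O}(d^2\sqrt T/\delta)$ in an epoch, and there are $pM$ scouts on average. Summing over epochs with $p=\sqrt{L/M}$ proves the group bound.

Finally $\phi_m\le b$, so each non-scout has expected regret $\mathcal O(\kappa b)=\tilde{\mathcal O}(d^{3/2}\sqrt T/\delta)$ per epoch. Together with the bound for scouts, this proves the individual bound. □

## B Proof of Lower Bound

### B.1 Proof of Theorem 4.3

**Instances.** Let
$$g=\lfloor\log_2r\rfloor-1,\qquad k=g+\lceil\log_2(16M)\rceil,\qquad h=\lfloor2^g/(kg)\rfloor,\qquad \Delta=\sqrt{kh/(24T)}.$$
The hypothesis on $r$ ensures $h\ge16$, and hence $kh=\Theta(r/\log r)$. The decision set consists of $khg+2^g\le r$ standard basis vectors, of two kinds.

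- The *signal arm* $(i,j,l)\in[k]\times[h]\times[g]$ has mean $\Delta\sigma_{ijl}$, where $\sigma_{ijl}\in\{\pm1\}$.
- The *prize arms* are indexed by $\{\pm1\}^g$. One of them, $J$, has mean $2\Delta$, and the others have mean $0$.

Since $T\ge r^2$, we have $\|\theta\|_2\le1$.

Agents draw their parameters independently, with independent uniform signs $\sigma_{ijl}$. Under the *null prior*, $J$ is uniform and independent of the signs. Under the prior with *key* $s\in[h]^k$,
$$J_l=\prod_{i=1}^k\sigma_{i,s_i,l}\qquad\text{for all }l\in[g].$$
Let $\mathbb P_0$ and $\mathbb P_s$ be the resulting laws of the parameters and the interaction.

**The class.** Algorithm $A_s$ pulls each of the $kg$ arms $(i,s_i,l)$ exactly $q=\lceil4\ln r/\Delta^2\rceil$ times, or until the horizon ends. It estimates their signs, computes $J$, and commits to that arm.

Each estimate errs with probability at most $e^{-q\Delta^2/2}\le r^{-2}$. On every instance with key $s$, its regret per agent is therefore at most
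$$3\Delta(kgq+T/r)=\mathcal O(kg\ln r/\Delta).$$
This gives the benchmark bound. The class has $h^k$ members.

**The null prior is hard.** Fix an agent, and let $N_J$ be the number of times it pulls arm $J$. Let $\mathbb P_\varnothing$ agree with $\mathbb P_0$, except that all prize arms of this agent have mean $0$. For fixed $J$, the KL divergence between the two laws of the interaction is $2\Delta^2\,\mathbb E_\varnothing N_J$. By Pinsker's and Jensen's inequalities,
$$\mathbb E_0N_J/T\le2^{-g}+\sqrt{\Delta^2T2^{-g}}\le\tfrac1{16}+\tfrac1{\sqrt{24}}\le\tfrac38. \tag{9}$$

**The key is undetectable.** Let $\mathcal H$ consist of the entire interaction together with all the prize indices $J_m$. The fraction of optimal pulls is a function of $\mathcal H$.

Under $\mathbb P_0$ the likelihood factorizes over agents and arms. Given $\mathcal H$, the signs are therefore independent. The sign of signal arm $e$ at agent $m$ has conditional mean $\tanh(\Delta S_{m,e})$, where $S_{m,e}$ is the sum of that agent's rewards from $e$. Put
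$$u_{mij}=\max_l|\tanh(\Delta S_{m,(i,j,l)})|.$$

For one agent, the density of the prior with key $s$ with respect to the null prior is $\prod_l(1+J_l\prod_i\sigma_{i,s_i,l})$. Expand this product and condition on $\mathcal H$. The likelihood ratio of $\mathcal H$ is then $\prod_m(1+\epsilon_{m,s})$, with nonnegative factors and
$$|\epsilon_{m,s}|\le2^g\prod_iu_{m,i,s_i}.$$
Consequently, the total variation distance between the two laws of $\mathcal H$ satisfies
$$\mathrm{TV}_s=\mathbb E_0\Big(1-\prod_m(1+\epsilon_{m,s})\Big)_+\le\sum_m\mathbb E_0\min\{1,|\epsilon_{m,s}|\}. \tag{10}$$

We next show that no agent learns many signs. Since $\frac12\tanh^2x\le\ln\cosh x$,
$$\mathbb E_0\exp\Big(\tfrac12\sum_e\tanh^2(\Delta S_{m,e})\Big)\le\mathbb E_0\prod_e\cosh(\Delta S_{m,e})\le e^{3T\Delta^2/2}=e^{kh/16}.$$
For the second inequality, write the product as an average of $\exp(\Delta\sum_e\pm S_{m,e})$ over fixed sign patterns. Each pull of a signal arm multiplies the conditional mean of such a term by at most $e^{3\Delta^2/2}$.

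By Markov's inequality, $\sum_{i,j}u_{mij}^2\le kh/4$ except with probability $e^{-kh/16}$. In that case the average of the $u_{mij}$ is at most $1/2$. The AM–GM inequality then gives
$$h^{-k}\sum_s\prod_iu_{m,i,s_i}=\prod_i\Big(\frac1h\sum_ju_{mij}\Big)\le2^{-k}.$$
Averaging (10) over keys yields
$$h^{-k}\sum_s\mathrm{TV}_s\le M\big(2^{g-k}+e^{-kh/16}\big)\le\tfrac18.$$

By (9), for some key the expected fraction of optimal pulls is at most $1/2$. Every other pull costs at least $\Delta$. Hence some instance with that key has $\mathbb E\,\mathcal R(M,T)\ge\Delta MT/2$, as claimed. □

### B.2 Proof of Theorem 4.4

Let $\alpha=\rho/\sqrt T$ and $\theta_m=(\sigma_m/2,-1/2)$, with independent uniform signs $\sigma_m$. In the first $T/2$ rounds the decision set is $\{0,\alpha(1,2)\}$. The nonzero action has mean $-\alpha/2$ or $-3\alpha/2$, according to $\sigma_m$. In the last $T/2$ rounds the set is $\{0\}$ in scenario 1 and $\{\pm e_1/\sqrt T\}$ in scenario 2.

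The first algorithm plays $0$ whenever it can, and has no regret in scenario 1. The second pulls the nonzero action $q=\lceil8\ln\rho/\alpha^2\rceil\le T/2$ times, plays $0$ for the rest of the first half, and then follows its estimate of $\sigma_m$. It errs with probability at most $e^{-q\alpha^2/8}\le1/\rho$. Its regret per agent in scenario 2 is thus at most
$$\tfrac32\alpha q+\frac{\sqrt T}{2\rho}\le\frac{13\sqrt T\ln\rho}\rho.$$

Fix a protocol. Let $w_m$ be the expected number of nonzero pulls by agent $m$ in the first half, and let $\bar w$ be the average over agents. These numbers do not depend on the scenario.

If $\alpha^2\bar w\ge1/2$, the expected regret in scenario 1 is at least $M\bar w\alpha/2\ge M\sqrt T/(4\rho)$.

Otherwise consider scenario 2. The two KL divergences between the laws of the interaction given $\sigma_m=1$ and given $\sigma_m=-1$ sum to $\alpha^2w_m+1/2$. Their total variation distance is therefore at most $\frac12\sqrt{\alpha^2w_m+1/2}$, whose average over agents is at most $1/2$.

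So in each of the last $T/2$ rounds, an expected fraction of at least $1/4$ of the agents plays the wrong sign, at a cost of $1/\sqrt T$ each. The expected regret is at least $M\sqrt T/8$. In both cases, some fixed choice of signs attains the bound. □

## C Supporting Lemmas

**Lemma C.1.** *([Abbasi-Yadkori et al., 2011, Theorems 2 and 3, Lemma 11]) Let $x_1,\dots,x_T$ be predictable vectors in the unit ball, and let $\|\theta\|_2\le1$. Suppose the rewards have means $\langle x_t,\theta\rangle$ and conditionally $\sigma$-sub-Gaussian noise. Let $V_t$ and $\hat\theta_t$ be the ridge design matrix and estimator before round $t$, with parameter $\lambda>0$.*

*(a) With probability at least $1-\zeta$, for all $t\le T+1$,*
$$\|\hat\theta_t-\theta\|_{V_t}\le\sqrt\lambda+\sigma\sqrt{2\ln(1/\zeta)+d\ln(1+T/\lambda)}.$$

*(b) $\sum_t\min\{1,\|x_t\|^2_{V_t^{-1}}\}\le2d\ln(1+T/\lambda)$.*

*(c) For $\lambda=\sigma=1$, with probability at least $1-\zeta$, OFUL has regret $\mathcal O(d\sqrt s\ln(T/\zeta))$ after $s$ rounds, for all $s\le T$.*

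**Lemma C.2.** *Let $X_1,\dots,X_N\in[0,1]$ be adapted, with conditional means $\bar X_t$. Each of the inequalities*
$$\sum_tX_t\le2\sum_t\bar X_t+\Lambda,\qquad \sum_t\bar X_t\le2\sum_tX_t+2\Lambda$$
*holds with probability at least $1-e^{-\Lambda}$.*

*Proof.* On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. So $\exp\sum_t(X_t-2\bar X_t)$ and $\exp\sum_t(\bar X_t/2-X_t)$ have mean at most $1$. Apply Markov's inequality. □

**Lemma C.3.** *Let $W_0$ be positive definite and $z\sim\mathcal N(W_0\theta,W_0)$. Answer requests $x_1,x_2,\dots$ by (2), where each request may depend on earlier answers and on independent randomness. As long as $\sum_i\|x_i\|^2_{W_0^{-1}}<1$, the $i$-th answer has conditional law $\mathcal N(\langle x_i,\theta\rangle,1)$ given that information.*

*Proof.* The condition keeps $W_0-\sum_ix_ix_i^\top$ positive definite, so (2) is well defined. Suppose inductively that, given the past, the current tape satisfies $z\sim\mathcal N(W\theta,W)$.

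Then $(y,z)$ is jointly Gaussian, with $\mathbb Ey=\langle x,\theta\rangle$, $\mathrm{Var}(y)=1$ and $\mathrm{Cov}(z,y)=x$. Hence $z-xy$ is uncorrelated with $y$, and so is independent of it. Its law is $\mathcal N((W-xx^\top)\theta,\,W-xx^\top)$, which continues the induction. □
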